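# High-dimensional Linear Discriminant Analysis: A Short Proof of the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Cai and Zhang on the minimax excess misclassification risk in sparse linear discriminant analysis. The lower bound rests on an identity: when two classification problems exchange one of their classes, the sum of the two risks of any rule is unchanged. This replaces the auxiliary loss function and the approximate triangle inequality of earlier proofs. The upper bound follows from a least squares comparison and the log-concavity of the normal distribution function.

Two complements, not needed for the theorem, are obtained from the same lemmas. The first determines the rate up to a constant factor when the signal-to-noise ratio diverges. The second recovers the optimality of the tuning-free AdaLDA rule.

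## 1 Introduction

A basic model for classification consists of two normal populations, $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with equal prior probabilities. Write $\theta=(\mu_1,\mu_2,\Sigma)$. A rule $C:\mathbb R^p\to\{1,2\}$ has misclassification error

$$R_\theta(C)=\tfrac12\,\mathbb P_{Z\sim N_p(\mu_1,\Sigma)}\{C(Z)=2\}+\tfrac12\,\mathbb P_{Z\sim N_p(\mu_2,\Sigma)}\{C(Z)=1\}.\tag{1}$$

Put $\delta=\mu_2-\mu_1$, $\mu=(\mu_1+\mu_2)/2$, $\beta=\Sigma^{-1}\delta$ and $\Delta=\sqrt{\delta^\top\Sigma^{-1}\delta}$. Among all rules, (1) is minimized by Fisher's rule, which chooses class 2 when $\beta^\top(Z-\mu)\ge0$. The minimum is $R_{\rm opt}(\theta)=\Phi(-\Delta/2)$, where $\Phi$ is the standard normal distribution function (Anderson, 2003).

When $\theta$ must be learned from fewer than $p$ observations, the plug-in version of Fisher's rule can be as poor as guessing (Bickel and Levina, 2004). Cai and Liu (2011) and Mai et al. (2012) obtained consistent rules by assuming that $\beta$ is sparse. Minimax bounds for isotropic covariance were studied by Azizyan et al. (2013) and Li et al. (2017). Cai and Zhang (2019) found the optimal rate for unknown covariance, and our goal is a simpler proof of their result.

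We observe independent samples of sizes $n_1\asymp n_2$ from the two populations, and set $n=\min\{n_1,n_2\}$. A classifier $\hat C$ built from these samples is judged by its excess risk $\mathcal E_\theta(\hat C)=R_\theta(\hat C)-R_{\rm opt}(\theta)$, which is a function of the samples. For a constant $M>1$, let

$$\mathcal G(s,M_{n,p})=\{\theta:\ \|\beta\|_0\le s,\ \ M^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le M,\ \ M_{n,p}\le\Delta\le3M_{n,p}\}.$$

For $\alpha\in(0,1)$, the minimax excess risk at level $\alpha$ is

$$r_\alpha=\inf\Big\{r:\ \inf_{\hat C}\sup_{\theta\in\mathcal G(s,M_{n,p})}\mathbb P_\theta\big(\mathcal E_\theta(\hat C)\ge r\big)\le1-\alpha\Big\}.$$

**Theorem 1** (Cai and Zhang). *Suppose that $s,p\to\infty$, $\log p\asymp\log(p/s)$ and $M_{n,p}\sqrt{s\log p/n}\to0$ as $n\to\infty$. Fix $\alpha\in(0,1)$.*

1. *If $M_{n,p}$ is a positive constant, then $r_\alpha\asymp\dfrac{s\log p}{n}$.*
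2. *If $M_{n,p}\to\infty$, then $r_\alpha=\dfrac{s\log p}{n}\,e^{-(1/8+o(1))M_{n,p}^2}$.*

This is the formulation in the revised version of their paper. The April 2018 version abbreviates two claims in one display: a lower bound for every classifier and an upper bound for some classifier. It lists the condition $\log p\asymp\log(p/s)$ in its Theorem 7, from which the lower bound is taken. We prove both claims with probability tending to one and with constants independent of $\alpha$. Our bounds hold for all $2\le s\le p$ with $\log(ep/s)$ in place of $\log p$, so they also show that this condition cannot be omitted.

The obstacle in the lower bound has been that the excess risk is not a distance. Cai and Zhang therefore introduce a second loss, the probability of disagreeing with Fisher's rule. They bound the excess risk below by a multiple of its square, prove an approximate triangle inequality for it in the manner of Azizyan et al. (2013), and apply Fano's lemma. Bing and Wegkamp (2022) take the same route. So do Buna et al. (2026), whose Lemma 18 is the closest statement we know to Lemma 3 below. For the upper bound, Cai and Zhang (2019) and Fang et al. (2023) analyze $\ell_1$ programs and then control Taylor expansions of the risk.

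We work with the excess risk throughout. Each term of (1) involves only one class, so two problems can exchange their second classes without changing the sum of the risks. For suitable pairs, the exchange brings the class means closer together. The formula $R_{\rm opt}=\Phi(-\Delta/2)$ then shows that no rule is nearly optimal for both of the original problems. We are not aware of an earlier use of this exchange for the purpose. In the upper bound, one tangent line to $\log\Phi$ replaces the Taylor expansions, and Fisher's rule on the best $s$ variables replaces the $\ell_1$ programs. The only outside results used are classical facts about the normal distribution, stated where they are needed.

Section 2 describes the classifier. Section 3 states the upper and lower bounds, deduces Theorem 1 and gives the two complements. All proofs are in Section 4, and that of Theorem 1 is complete at the end of Section 4.2. Cai and Zhang's separate results on missing data are not considered.

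## 2 Methodology

### 2.1 Notation and definitions

Let $\phi=\Phi'$, let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and set

$$N=n_1+n_2,\qquad \psi_n=\frac{s\log(ep/s)}{n}.$$

We use the bounds $\binom ps\le e^{n\psi_n}$ and $n\psi_n\ge\max\{s,\log p\}$. Write $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$, so that $\|\beta\|_\Sigma=\Delta$. The linear rule $C_{b,m}$ assigns $z$ to class 2 exactly when $b^\top(z-m)\ge0$.

Let $\hat\mu_1,\hat\mu_2$ be the sample means, $\hat\delta=\hat\mu_2-\hat\mu_1$ and $\hat\mu=(\hat\mu_1+\hat\mu_2)/2$. Let $\hat\Sigma=(\hat\sigma_{ij})$ be the pooled sample covariance matrix with divisor $N$. Thus $N\hat\Sigma$ is Wishart with $N-2$ degrees of freedom and scale matrix $\Sigma=(\sigma_{ij})$.

In both cases of Theorem 1, the following holds once $n$ is large.

**Assumption 1.** We have $2\le s\le p$, $p\to\infty$, $n_1\asymp n_2$, $M_{n,p}\ge c_L$ for a constant $c_L>0$, and $M_{n,p}^2\psi_n\to0$.

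The positive constants $c_1,c_2,\dots$ and those implied by $\lesssim$ depend only on $c_L$, $M$ and the bound on $N/n$. All $o(1)$ terms are uniform over $\mathcal G=\mathcal G(s,M_{n,p})$.

### 2.2 Fisher's rule on the best subset

The sample moments are accurate on any fixed subspace of small dimension. The following form of this standard fact is all the concentration we need.

**Lemma 1.** *Let $V\subset\mathbb R^p$ be a fixed subspace of dimension at most $d$, where $d\ge1$. Let $t>0$, and suppose that $\epsilon=(\sqrt d+t)\sqrt{2/n}\le1$. With probability at least $1-4e^{-t^2/2}$, for all $u,v\in V$,*

$$|v^\top(\hat\delta-\delta)|\le\epsilon\|v\|_\Sigma,\qquad|v^\top(\hat\mu-\mu)|\le\epsilon\|v\|_\Sigma,\qquad|u^\top(\hat\Sigma-\Sigma)v|\le2\epsilon\|u\|_\Sigma\|v\|_\Sigma.\tag{2}$$

If $\beta\in V$, then (2) and $\Sigma\beta=\delta$ give

$$|v^\top(\hat\Sigma\beta-\hat\delta)|\le\epsilon(1+2\Delta)\|v\|_\Sigma,\qquad v\in V.\tag{3}$$

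The classifier has two steps.

**Step 1 (Estimating $\beta$).** Choose

$$\hat\beta\in\arg\min_{\|b\|_0\le s}\ \{b^\top\hat\Sigma b-2b^\top\hat\delta\}.\tag{4}$$

**Step 2 (Classification).** Use $\hat C_s=C_{\hat\beta,\hat\mu}$.

A minimizer exists almost surely when $s\le N-2$. Indeed, $\hat C_s$ is the ordinary plug-in rule on the set $S$ of $s$ variables that maximizes $\hat\delta_S^\top\hat\Sigma_{SS}^{-1}\hat\delta_S$.

**Remark 1.** Exhaustive search was studied for variable selection in discriminant analysis by Kolar and Liu (2015). Our treatment of (4) is the usual one for best subset regression; see Raskutti et al. (2011). The rule uses $s$ and is expensive to compute, which is immaterial to Theorem 1. An adaptive rule based on linear programming is covered by Proposition 2.

## 3 Theoretical properties

### 3.1 Upper bound

**Theorem 2.** *Under Assumption 1, for all large $n$,*

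$$\inf_{\theta\in\mathcal G}\mathbb P_\theta\Big(\mathcal E_\theta(\hat C_s)\le c_1M_{n,p}\,e^{-M_{n,p}^2/8}\,\psi_n\Big)\ge1-4e^{-n\psi_n}.$$

The passage from estimation to classification is deterministic. It depends on the angle and the offset between two separating hyperplanes, the quantities also used by Girard (2009).

**Lemma 2.** *Let $\Delta>0$ and $0\le\eta\le1/(\Delta+2)$. If $\|b-\beta\|_\Sigma\le\eta\Delta$ and $|b^\top(m-\mu)|\le\eta\|b\|_\Sigma$, then*

$$\mathcal E_\theta(C_{b,m})\le(\Delta+2)\,e^{-\Delta^2/8}\,\eta^2.$$

### 3.2 Minimax lower bound

**Theorem 3.** *Under Assumption 1, for all large $n$,*

$$\inf_{\hat C}\sup_{\theta\in\mathcal G}\mathbb P_\theta\Big(\mathcal E_\theta(\hat C)\ge c_2M_{n,p}^{-1}\,e^{-M_{n,p}^2/8}\,\psi_n\Big)\ge1-e^{-n\psi_n/288}.$$

The key is the following consequence of exchanging classes. It applies to every rule, linear or not, and has no smallness condition.

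**Lemma 3.** *Let $\theta=(-\nu,\nu,I_p)$ and $\theta'=(-\nu',\nu',I_p)$, where $\|\nu\|_2=\|\nu'\|_2=a>0$. Every rule $C$ satisfies*

$$\mathcal E_\theta(C)+\mathcal E_{\theta'}(C)\ge\frac{\phi(a)}{4a}\,\|\nu-\nu'\|_2^2.$$

Theorem 1 follows at once from Theorems 2 and 3. Both probabilities tend to one, so for each fixed $\alpha$ and all large $n$,

$$c_2M_{n,p}^{-1}\,e^{-M_{n,p}^2/8}\,\psi_n\ \le\ r_\alpha\ \le\ c_1M_{n,p}\,e^{-M_{n,p}^2/8}\,\psi_n.\tag{5}$$

The condition $\log p\asymp\log(p/s)$ gives $\psi_n\asymp s\log p/n$, which proves part 1. If $M_{n,p}\to\infty$, then constants and the factors $M_{n,p}^{\pm1}$ are all $e^{o(M_{n,p}^2)}$, which proves part 2.

### 3.3 Two complements

The two sides of (5) differ by a factor of order $M_{n,p}^2$. The same gap appears between the bounds recorded by Fang et al. (2023, Section 4). A conditional use of the exchange closes it.

**Proposition 1.** *Theorem 3 remains true with $c_3M_{n,p}$ in place of $c_2M_{n,p}^{-1}$. Hence, under Assumption 1,*

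$$r_\alpha\asymp M_{n,p}\,e^{-M_{n,p}^2/8}\,\frac{s\log(ep/s)}{n}.$$

Next we recall the AdaLDA rule of Cai and Zhang. Put $\tau=\sqrt{\log p/n}$ and $\lambda_0=25/2$. The rule solves two programs of the form

$$\text{minimize }\|b\|_1\quad\text{subject to}\quad|(\hat\Sigma b-\hat\delta)_j|\le4\tau\sqrt{\hat\sigma_{jj}}\;w,\quad j=1,\dots,p.\tag{6}$$

The first has $w=\lambda_0b^\top\hat\delta+1$, and its solution $\tilde\beta$ defines $\hat\Delta^2=|\tilde\beta^\top\hat\delta|$. The second has $w=(\lambda_0\hat\Delta^2+1)^{1/2}$, and its solution $b$ defines $\hat C_{\rm AdaLDA}=C_{b,\hat\mu}$. Lemmas 1 and 2 also give the guarantee for this rule.

**Proposition 2.** *If Assumption 1 holds and $M_{n,p}^2\,s\log p/n\to0$, then for all large $n$,*

$$\inf_{\theta\in\mathcal G}\mathbb P_\theta\Big(\mathcal E_\theta(\hat C_{\rm AdaLDA})\le c_4M_{n,p}\,e^{-M_{n,p}^2/8}\,\frac{s\log p}{n}\Big)\ge1-8p^{-1}.$$

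## 4 Proofs

### 4.1 Proof of Theorem 2

#### 4.1.1 Auxiliary lemmas

*Proof of Lemma 1.* Let $g\in\mathbb R^d$ and $G\in\mathbb R^{k\times d}$, $k\ge d$, have independent standard normal entries. Each of the inequalities

$$\|g\|_2\le\sqrt d+t,\qquad\sigma_{\max}(G)\le\sqrt k+\sqrt d+t,\qquad\sigma_{\min}(G)\ge\sqrt k-\sqrt d-t$$

fails with probability at most $e^{-t^2/2}$, where $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme singular values (Boucheron et al., 2013, Theorem 5.6; Davidson and Szarek, 2001, Theorem II.13).

We may assume $\dim V=d$. Let the columns of $B$ be a basis of $V$ with $B^\top\Sigma B=I_d$. Each of $B^\top(\hat\delta-\delta)$ and $B^\top(\hat\mu-\mu)$ is distributed as $g$ times a constant of size at most $\sqrt{2/n}$. This gives the first two bounds in (2).

The matrix $B^\top\hat\Sigma B$ is distributed as $G^\top G/N$ with $k=N-2$, and $\epsilon\le1$ ensures $k\ge d$. On the events above, the singular values of $G/\sqrt N$ lie within $\epsilon/2$ of $\sqrt{1-2/N}$. Since $2/N\le\epsilon^2/2$, the eigenvalues of $G^\top G/N$ differ from one by at most $2/N+\epsilon+\epsilon^2/4\le2\epsilon$. This gives the third bound. ∎

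*Proof of Lemma 2.* Put $a=\Delta/2$. Let $\omega$ be the angle between $b$ and $\beta$ in the inner product defined by $\Sigma$. Since $\|b-\beta\|_\Sigma\le\eta\|\beta\|_\Sigma$ with $\eta<1$, we have $b\ne0$, $\cos\omega>0$ and $\sin\omega\le\eta$. By (1),

$$R_\theta(C_{b,m})=\tfrac12\Phi(-x-y)+\tfrac12\Phi(-x+y),\qquad x=\frac{b^\top\delta}{2\|b\|_\Sigma}=a\cos\omega,\quad y=\frac{b^\top(m-\mu)}{\|b\|_\Sigma}.$$

Here $a-x\le a\sin^2\omega\le a\eta^2$ and $|y|\le\eta$.

The concave function $\log\Phi$ lies below its tangent at $-a$. That is, $\Phi(-a+t)\le\Phi(-a)e^{\kappa t}$ for all real $t$, where $\kappa=\phi(a)/\Phi(-a)$. Together with $\cosh t\le e^{t^2/2}$, this gives

$$R_\theta(C_{b,m})\le\Phi(-a)\,e^{\kappa(a-x)}\cosh(\kappa y)\le\Phi(-a)\exp\{\kappa(a+\kappa/2)\eta^2\}.$$

The Mills ratio bound $\kappa\le(a+\sqrt{a^2+4})/2\le a+1$ (Birnbaum, 1942) shows that the exponent is at most $\kappa(\Delta+2)\eta^2\le1$. Since $e^t-1\le2t$ on $[0,1]$, the excess risk is at most $2\phi(a)(\Delta+2)\eta^2$. Finally, $2\phi(a)\le e^{-\Delta^2/8}$. ∎

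#### 4.1.2 Main proof of Theorem 2

Apply Lemma 1 with $d=s+1$ and $t=2\sqrt{n\psi_n}$ to each of the $\binom ps$ subspaces

$$\operatorname{span}\big(\{\beta\}\cup\{e_j:j\in S\}\big),\qquad|S|=s.$$

Then $\epsilon\le5\sqrt{\psi_n}\le1/4$ for large $n$, and (2) holds on all these subspaces with probability at least $1-4e^{-n\psi_n}$. We work on this event.

One of the subspaces contains $\beta$, $\hat\beta$ and $h=\hat\beta-\beta$. Comparing the objective in (4) at $\hat\beta$ and at $\beta$, and using (2) and (3), we get

$$\tfrac12\|h\|_\Sigma^2\le h^\top\hat\Sigma h\le2h^\top(\hat\delta-\hat\Sigma\beta)\le2\epsilon(1+2\Delta)\|h\|_\Sigma.$$

Hence $\|h\|_\Sigma\le\eta\Delta$ with $\eta=(8+4/c_L)\epsilon$. By (2), also $|\hat\beta^\top(\hat\mu-\mu)|\le\eta\|\hat\beta\|_\Sigma$. Assumption 1 gives $\eta(\Delta+2)\to0$, so Lemma 2 applies and yields

$$\mathcal E_\theta(\hat C_s)\le(3M_{n,p}+2)\,e^{-M_{n,p}^2/8}\eta^2\lesssim M_{n,p}\,e^{-M_{n,p}^2/8}\psi_n.\qquad∎$$

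### 4.2 Proof of Theorem 3

#### 4.2.1 Auxiliary lemmas

*Proof of Lemma 3.* Put $a'=\|\nu+\nu'\|_2/2$, so that $a^2-a'^2=\|\nu-\nu'\|_2^2/4$. Regroup the four terms given by (1), and apply the optimality of Fisher's rule to the two new problems:

$$R_{(-\nu,\nu,I_p)}(C)+R_{(-\nu',\nu',I_p)}(C)=R_{(-\nu,\nu',I_p)}(C)+R_{(-\nu',\nu,I_p)}(C)\ge2\Phi(-a').\tag{7}$$

Subtracting $2\Phi(-a)$ and using $0\le a'\le a$ gives

$$\mathcal E_\theta(C)+\mathcal E_{\theta'}(C)\ge2\int_{a'}^a\phi(x)\,dx\ge2\phi(a)(a-a')\ge\frac{\phi(a)}{a}(a^2-a'^2).\qquad∎$$

We also need a standard sparse packing. For completeness we include the counting argument, which goes back to Gilbert (1952).

**Lemma 4.** *Let $2\le s\le p$ and $L=s\log(ep/s)/72$. There is a set $\mathcal U$ of at least $e^L$ unit vectors in $\mathbb R^p$, each orthogonal to $e_1$ and with $s-1$ nonzero entries, such that $\|u-v\|_2^2\ge1/2$ for distinct $u,v\in\mathcal U$.*

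*Proof.* Put $k=s-1$ and $q=2\lfloor(p-1)/k\rfloor$. Take $k$ disjoint blocks of $q/2$ coordinates from $\{2,\dots,p\}$. Consider the $q^k$ vectors with one entry $\pm k^{-1/2}$ in each block and zeros elsewhere. If $u$ and $v$ differ in $D(u,v)$ blocks, then $\|u-v\|_2^2\ge2D(u,v)/k$. For fixed $u$, the number of $v$ with $D(u,v)\le k/4$ is at most

$$\sum_vq^{k/4-D(u,v)}=q^{k/4}(2-1/q)^k\le q^{11k/12},$$

because $2-1/q\le q^{2/3}$ for integers $q\ge2$. A maximal set with all pairwise $D>k/4$ therefore has at least $q^{k/12}$ elements. This is at least $e^L$, since $k\ge s/2$ and $q\ge\max\{2,p/s\}\ge(ep/s)^{1/3}$. ∎

#### 4.2.2 Main proof of Theorem 3

We use a family of means of the type considered by Azizyan et al. (2013) and Cai and Zhang (2019). It is combined with the familiar second moment alternative to Fano's lemma (compare Tsybakov, 2009, Chapter 2).

Take $\mathcal U$ and $L$ from Lemma 4. Put $a=M_{n,p}/2$ and $\rho^2=L/(2N)\asymp\psi_n$, so that $\rho<a$ for large $n$. For $u\in\mathcal U\cup\{0\}$ define

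$$\nu_u=\sqrt{a^2-\rho^2}\,e_1+\rho u,\qquad\theta_u=(-\nu_u,\nu_u,I_p),$$

and let $\mathbb P_u$ be the law of the samples under $\theta_u$. For $u\in\mathcal U$, the vector $\beta=2\nu_u$ is $s$-sparse and $\Delta=2a=M_{n,p}$, so $\theta_u\in\mathcal G$. The law $\mathbb P_0$ serves only as a reference measure.

Fix any classifier $\hat C$ and let $r=\phi(a)\rho^2/(16a)$. By Lemma 3, the events

$$A_u=\{\mathcal E_{\theta_u}(\hat C)<r\},\qquad u\in\mathcal U,$$

are disjoint. Hence $\mathbb P_0(A_u)\le e^{-L}$ for some $u\in\mathcal U$.

The laws $\mathbb P_u$ and $\mathbb P_0$ are normal with identity covariance, and their means are at squared distance $N\rho^2=L/2$. Thus $\mathbb E_0(d\mathbb P_u/d\mathbb P_0)^2=e^{L/2}$. By the Cauchy–Schwarz inequality,

$$\mathbb P_u(A_u)\le\big\{\mathbb P_0(A_u)\,\mathbb E_0(d\mathbb P_u/d\mathbb P_0)^2\big\}^{1/2}\le e^{-L/4}=e^{-n\psi_n/288}.\tag{8}$$

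Since $r\asymp M_{n,p}^{-1}e^{-M_{n,p}^2/8}\psi_n$, this proves Theorem 3 and completes the proof of Theorem 1. ∎

### 4.3 Proof of Proposition 1

We now fix the means and vary the covariance, as Cai and Zhang do in their lower bound for estimating $\beta$. Keep $a$, $\mathcal U$ and $L$, and put $\rho^2=L/(4N)$. For $u\in\mathcal U\cup\{0\}$ let

$$T_u=I_p+\rho e_1u^\top,\qquad\theta_u=(-ae_1,\ ae_1,\ T_uT_u^\top).$$

Since $T_u^{-1}=I_p-\rho e_1u^\top$, we have $\beta=2a(e_1-\rho u)$ and $\Delta=2a$. The covariance has eigenvalues in $[(1-\rho)^2,(1+\rho)^2]$. So for large $n$ we have $\theta_u\in\mathcal G$ and $2\rho\le\min\{a,1\}$.

For an observation $Z$, put $W=(0,Z_2,\dots,Z_p)^\top$. In either class and for every $u$, the variables $Z_2,\dots,Z_p$ are independent standard normal. Given $W$, the coordinate $Z_1$ is $N(\rho u^\top W\pm a,1)$, with the sign determined by the class. Therefore, for $u\in\mathcal U$,

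$$\mathbb E_0(d\mathbb P_u/d\mathbb P_0)^2=\big(\mathbb E\,e^{\rho^2(u^\top W)^2}\big)^N=(1-2\rho^2)^{-N/2}\le e^{2N\rho^2}=e^{L/2}.$$

Given $W$, the classification problem is univariate with optimal risk $\Phi(-a)$. Thus $\mathcal E_{\theta_u}(C)$ is the mean of a nonnegative conditional excess risk.

Take distinct $u,v\in\mathcal U$ and put $y=\rho|(u-v)^\top W|/2$. Exchanging classes between the two conditional problems, as in (7), gives problems whose means are $2(a+y)$ and $2|a-y|$ apart. When $y\le\min\{a,1\}$, the two conditional excess risks therefore sum to at least

$$\Phi(-a+y)+\Phi(-a-y)-2\Phi(-a)=2\phi(a)\int_0^ye^{-x^2/2}\sinh(ax)\,dx\ge\tfrac12a\phi(a)y^2.$$

The standard normal variable $(u-v)^\top W/\|u-v\|_2$ has absolute value in $[1,2]$ with probability greater than $1/4$. On this event $\rho/\sqrt8\le y\le2\rho$. Hence

$$\mathcal E_{\theta_u}(C)+\mathcal E_{\theta_v}(C)\ge a\phi(a)\rho^2/64.$$

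The events $A_u$ are now disjoint for $r=a\phi(a)\rho^2/128\asymp M_{n,p}e^{-M_{n,p}^2/8}\psi_n$, and (8) applies as before. ∎

### 4.4 Proof of Proposition 2

The estimation part follows the two-stage outline of Cai and Zhang. Put $\gamma=\sqrt s\,\tau$, so that $\gamma\Delta\to0$. Apply Lemma 1 to two families of subspaces:

- (i) the $p$ spaces $\operatorname{span}\{\beta,e_j\}$, with $t=2\sqrt{\log p}$, for which $\epsilon\le3\tau$ when $p$ is large;
- (ii) the at most $p^{2s}$ coordinate subspaces of dimension $\min\{2s,p\}$, with $t=\sqrt{6s\log p}$, for which $\epsilon\lesssim\gamma$.

All the resulting bounds hold with probability at least $1-8p^{-1}$, and we work on this event.

**Feasibility.** From (i) we obtain $\hat\sigma_{jj}=(1+o(1))\sigma_{jj}$, $\beta^\top\hat\delta=(1+o(1))\Delta^2$ and $\|\hat\delta-\delta\|_\infty+\|\hat\mu-\mu\|_\infty\lesssim\tau$. By (3) and the Cauchy–Schwarz inequality,

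$$|(\hat\Sigma\beta-\hat\delta)_j|\le3\tau\sqrt{\sigma_{jj}}\,(1+2\Delta)\le3.5\,\tau\sqrt{\sigma_{jj}}\,(\lambda_0\Delta^2+1)^{1/2}.$$

So $\beta$ is feasible in the first program for large $n$. It is also feasible in the second, provided that $\hat\Delta^2=(1+o(1))\Delta^2$.

**A bound for either program.** Let $b$ solve a program in which $\beta$ is feasible. Put $h=b-\beta$ and let $S$ be the support of $\beta$. From $\|b\|_1\le\|\beta\|_1$ we get $\|h_{S^c}\|_1\le\|h_S\|_1$, and so $\|h\|_1\le2\sqrt s\|h\|_2$.

As in Candès and Tao (2007), split $h$ into blocks $h^{(1)},h^{(2)},\dots$ of $s$ coordinates, in decreasing order of magnitude. Then $\|h^{(i+1)}\|_2\le\|h^{(i)}\|_1/\sqrt s$, whence $\sum_i\|h^{(i)}\|_2\le3\|h\|_2$. Applying (ii) to each pair of blocks gives $|h^\top(\hat\Sigma-\Sigma)h|\lesssim\gamma\|h\|_2^2$. Therefore $\|h\|_2^2\lesssim h^\top\hat\Sigma h\le\|h\|_1\|\hat\Sigma h\|_\infty$. Also $|h^\top\hat\delta|\le\Delta\|h\|_\Sigma+\|h\|_1\|\hat\delta-\delta\|_\infty$. It follows that

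$$\|h\|_2\lesssim\sqrt s\,\|\hat\Sigma h\|_\infty,\qquad|h^\top\hat\delta|\lesssim\Delta\|h\|_2.\tag{9}$$

**Conclusion.** In the first program, the constraints (6) at $b$ and at $\beta$ give $\|\hat\Sigma h\|_\infty\lesssim\tau(\Delta^2+|h^\top\hat\delta|)$. By (9), $\|h\|_2\lesssim\gamma\Delta^2+\gamma\Delta\|h\|_2$. Hence $\|h\|_2=o(\Delta)$ and $\hat\Delta^2=|\beta^\top\hat\delta+h^\top\hat\delta|=(1+o(1))\Delta^2$.

Thus $\beta$ is feasible in the second program. There the constraints give $\|\hat\Sigma h\|_\infty\lesssim\tau\Delta$, so (9) yields $\|b-\beta\|_\Sigma\lesssim\gamma\Delta$. Moreover,

$$|b^\top(\hat\mu-\mu)|\le\|\beta\|_1\|\hat\mu-\mu\|_\infty\lesssim\gamma\Delta\lesssim\gamma\|b\|_\Sigma.$$

Lemma 2, with $\eta$ a constant multiple of $\gamma$, finishes the proof. ∎

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

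Azizyan, M., Singh, A. and Wasserman, L. (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. *Advances in Neural Information Processing Systems* 26, 2139–2147.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* 10, 989–1010.

Bing, X. and Wegkamp, M. (2022). Optimal discriminant analysis in high-dimensional latent factor models. arXiv:2210.12862.

Birnbaum, Z. W. (1942). An inequality for Mill's ratio. *Ann. Math. Statist.* 13, 245–246.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Buna, A., Liu, S. X. and Rebeschini, P. (2026). Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.

Cai, T. T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.* 106, 1566–1577.

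Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Statist. Soc. B* 81, 675–705. arXiv:1804.03018, first version April 2018.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35, 2313–2351.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Fang, E. X., Mei, Y., Shi, Y., Xu, Q. and Zhao, T. (2023). Pivotal estimation of linear discriminant analysis in high dimensions. *J. Mach. Learn. Res.* 24. arXiv:2309.09831.

Gilbert, E. N. (1952). A comparison of signalling alphabets. *Bell System Tech. J.* 31, 504–522.

Girard, R. (2009). Fast rate of convergence in high dimensional linear discriminant analysis. arXiv:0909.2191.

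Kolar, M. and Liu, H. (2015). Optimal feature selection in high-dimensional discriminant analysis. *IEEE Trans. Inform. Theory* 61. arXiv:1306.6557.

Li, T., Yi, X., Caramanis, C. and Ravikumar, P. (2017). Minimax Gaussian classification & clustering. *Proc. Mach. Learn. Res.* 54, 1–9.

Mai, Q., Zou, H. and Yuan, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika* 99, 29–42.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57, 6976–6994.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
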